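\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{A Direct Proof of Contractivity\\ for Hamiltonian Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contractive neural ODE (NODE) attenuates perturbations of its input as they travel through the network.
Zakwan, Xu, and Ferrari-Trecate showed that a class of Hamiltonian NODEs is contractive once a scalar damping parameter exceeds an explicit threshold.
Their proof, like a recent sharper analysis by Shima and Bullo, goes through a linear matrix inequality.
In this paper, we prove the theorem by differentiating the squared Euclidean distance between two trajectories and applying the Cauchy--Schwarz inequality once.
The argument uses no multiplier, Schur complement, or earlier contraction criterion.
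Moreover, it yields the optimal rate, and the guarantee of non-exploding gradients follows at once.
Finally, two exactly solvable examples show that the estimate cannot be improved and determine when the rate in the original statement holds uniformly in the depth.
\end{abstract}

\begin{IEEEkeywords}
Contraction theory, Hamiltonian systems, Neural networks
\end{IEEEkeywords}

\section{INTRODUCTION}

\IEEEPARstart{S}{mall} changes to the input of a neural network can alter its prediction~\cite{szegedy}, which has motivated the search for architectures with provably bounded sensitivity.
For neural ODEs (NODEs)~\cite{chen}, the input determines the initial state of a differential equation.
Bounding the sensitivity then amounts to bounding the distance between trajectories, which is the subject of contraction theory~\cite{lohmiller}.

Following this route, Zakwan, Xu, and Ferrari-Trecate~\cite{zakwan} introduced contractive Hamiltonian NODEs (CH-NODEs).
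Their main result, \cite[Theorem~1]{zakwan}, states that enough damping makes these networks contractive for arbitrary weights.
It is proved by constructing a solution of a linear matrix inequality (LMI) and then invoking a criterion of Barabanov, Ortega, and Pyrkin~\cite[Proposition~3]{barabanov}, which refines an earlier one in~\cite{yaghmaei}.
The estimate on trajectories is therefore left to the cited criterion.
A second argument, with a matrix-valued Lyapunov function, rules out exploding gradients~\cite[Theorem~2]{zakwan}.

The closest work to ours is by Shima and Bullo~\cite{shima}, who study systems $\dot{\bm{x}}=\bm{F}\nabla H(\bm{x})$ with a general constant matrix $\bm{F}$.
They characterize the rates that a constant quadratic metric can certify, and compute the best one when $\bm{F}$ is normal.
Their results imply the contractivity of CH-NODEs and give the simplest earlier proof that we know.
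Nevertheless, this proof still needs a sector inequality for gradients of convex functions, the S-procedure, a Schur complement, and a solution of the resulting Riccati inequality.

In this paper, we show that all four steps can be dropped.
The difference of two trajectories obeys a linear equation whose coefficient is $\bm{F}$ times a symmetric matrix.
If that matrix were a multiple of the identity, the skew-symmetric part of $\bm{F}$ would not affect distances.
The damping condition of~\cite{zakwan} says that the dissipation outweighs the deviation from this case, and one scalar estimate turns this observation into a proof of both theorems of~\cite{zakwan}.

Our contribution is the short derivation, and its ingredients are classical.
The rate we obtain is the one in~\cite[Theorem~11 and Corollary~14]{shima}.
Centering a gain at the midpoint of its range is the loop transformation of absolute stability theory~\cite{khalil}, and it also appears inside the LMI argument for~\cite[Theorem~2]{zakwan}.
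Controlling the sign of a product of operators through the distance of one factor from a multiple of the identity goes back at least to Gustafson~\cite{gustafson}.

{\it Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.
For a symmetric matrix $\bm{A}$, the symbols $\underline{\lambda}(\bm{A})$ and $\bar{\lambda}(\bm{A})$ stand for its smallest and largest eigenvalue, and $\preceq$ is the positive semidefinite order.
The imaginary unit is $\mathrm{i}$.

{\it Organization:}
Section~II fixes the model and the assumptions.
Section~III states the results and compares the proof with the earlier ones.
Examples are worked out in Section~IV, and conclusions are drawn in Section~V.
The two proofs are in the Appendix.

\section{PRELIMINARIES}

We recall the networks of~\cite{zakwan} and the notion of contractivity used there.

\subsection{Hamiltonian Neural ODEs}
Let $\bm{J}=-\bm{J}^\top\in\mathbb{R}^{n\times n}$, $\gamma\geq0$, and $\kappa>0$ be constant, and set $\bm{F}=\bm{J}-\gamma\bm{I}$.
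For $t\in[0,T]$, the state $\bm{\xi}(t)\in\mathbb{R}^n$ evolves according to
\begin{align}
\label{eq:node}
\begin{aligned}
\dot{\bm{\xi}}(t)&=\bm{F}\big(\bm{K}^\top(t)\,\sigma(\bm{K}(t)\bm{\xi}(t)+\bm{b}(t))\\
&\hspace{14mm}+(\bm{L}^\top(t)\bm{L}(t)+\kappa\bm{I})\,\bm{\xi}(t)\big)\;,
\end{aligned}
\end{align}
where $\bm{K}(t),\bm{L}(t)\in\mathbb{R}^{n\times n}$ and $\bm{b}(t)\in\mathbb{R}^n$ are the weights.
The vector multiplying $\bm{F}$ is the gradient of an energy function, which explains the name Hamiltonian. We will not need this function.

The activation $\sigma:\mathbb{R}\to\mathbb{R}$ acts on each entry and has slopes in $[0,S]$, that is,
\begin{align}
\label{eq:slope}
0\leq\frac{\sigma(x)-\sigma(y)}{x-y}\leq S\quad\text{for all }x\neq y\;.
\end{align}
This is the integrated form of the bound $0\leq\sigma'\leq S$ on sub-derivatives in~\cite{zakwan}, and it allows non-smooth activations such as ReLU.
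A solution is an absolutely continuous function satisfying~\eqref{eq:node} for almost every $t$, so the weights may be discontinuous.
As in~\cite{zakwan}, we define
\begin{align}
c_1&=\kappa+\inf_{t\in[0,T]}\underline{\lambda}(\bm{L}^\top\bm{L})\;,\label{eq:c1}\\
c_2&=\kappa+\sup_{t\in[0,T]}\big(\bar{\lambda}(\bm{L}^\top\bm{L})+S\bar{\lambda}(\bm{K}^\top\bm{K})\big)\;,\label{eq:c2}
\end{align}
where $c_2$ is assumed finite, and
\begin{align*}
\alpha=\frac{c_2-c_1}{c_2+c_1}\;,\qquad\beta=\frac{c_1+c_2}{2}\;.
\end{align*}

\subsection{Contraction theory}
\begin{definition}
\label{def:contractive}
The NODE~\eqref{eq:node} is contractive with rate $r>0$ if there is a constant $C>0$ such that any two solutions satisfy
\begin{align*}
\|\tilde{\bm{\xi}}(t)-\bm{\xi}(t)\|\leq Ce^{-rt}\|\tilde{\bm{\xi}}(0)-\bm{\xi}(0)\|\;,\quad t\in[0,T]\;.
\end{align*}
\end{definition}

\begin{remark}
On a bounded interval, the rate can always be increased at the price of a larger $C$.
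A rate is therefore informative only together with its constant, and we specify both throughout.
\end{remark}

\section{CONTRACTIVITY OF HAMILTONIAN NEURAL ODES}

We first bound the distance between trajectories, and then read off the bound on gradients.

\subsection{Contractivity by design}
The next statement has the hypotheses of~\cite[Theorem~1]{zakwan} and contains its conclusion.
The proof is in Appendix~\ref{app:1}.

\begin{theorem}
\label{thm:1}
Let $0<\epsilon<1-\alpha^2$, assume
\begin{align}
\label{eq:gamma}
\gamma\geq\sqrt{\frac{(\alpha^2+\epsilon)\bar{\lambda}(\bm{J}\bm{J}^\top)}{1-\alpha^2-\epsilon}}\;,
\end{align}
and set $\eta=\beta(\gamma-\alpha\|\bm{F}\|)$.
Then the following hold.
\begin{enumerate}
\item[i)] For $0\leq s\leq t\leq T$, any two solutions of~\eqref{eq:node} satisfy
\begin{align}
\label{eq:main}
\|\tilde{\bm{\xi}}(t)-\bm{\xi}(t)\|\leq e^{-\eta(t-s)}\|\tilde{\bm{\xi}}(s)-\bm{\xi}(s)\|\;.
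\end{align}
\item[ii)] Except in the trivial case $\bm{F}=\bm{0}$, we have
\begin{align}
\label{eq:rho}
\eta\geq\frac{\rho}{2}>0\;,\quad\text{where }\ \rho=\frac{\epsilon\beta(\gamma^2+\bar{\lambda}(\bm{J}\bm{J}^\top))}{\gamma}\;.
\end{align}
\item[iii)] The NODE~\eqref{eq:node} is contractive with rate $\epsilon$ and constant $C_\epsilon=\max\{1,e^{(\epsilon-\eta)T}\}$.
\end{enumerate}
\end{theorem}

Parts i) and ii) are the substance of the theorem.
They give contractivity with $C=1$ and an explicit positive rate, and they hold with the same proof when $[0,T]$ is replaced by $[0,\infty)$.

\begin{remark}
\label{rem:rate}
Part iii) is the conclusion as worded in~\cite{zakwan}, where $C$ is left unspecified.
We have $C_\epsilon=1$ whenever $\epsilon\leq\eta$.
This is the case, for instance, if $\beta\|\bm{J}\|\geq1$, because~\eqref{eq:rho} and $\gamma^2+\|\bm{J}\|^2\geq2\gamma\|\bm{J}\|$ give $\eta\geq\epsilon\beta\|\bm{J}\|$.
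If one instead reads~\cite[Theorem~1]{zakwan} as asserting the rate $\epsilon$ with $C$ independent of $T$, the assertion is false in general.
Section~\ref{sec:examples} shows that, for $n\geq2$, it holds for all weights with given $c_1$ and $c_2$ exactly when $\epsilon\leq\eta$, and that $C_\epsilon$ cannot be reduced.
\end{remark}

\begin{remark}
\label{rem:compare}
The proof also explains why no LMI is needed.
For the metric $p\bm{I}$ with $p>0$, the Riccati inequality~\cite[(9)]{shima} certifies the rate $r$ precisely when
\begin{align*}
r\leq\beta\Big(\gamma-\frac{p\|\bm{F}\|^2+\alpha^2/p}{2}\Big)\;.
\end{align*}
The net effect of the S-procedure and the Schur complement is thus to replace the product $\alpha\|\bm{F}\|$ by an upper bound with a free parameter, which must then be tuned.
The choice in~\cite{zakwan} is $p=\gamma/\|\bm{F}\|^2$, while the choice $p=\alpha/\|\bm{F}\|$ in~\cite{shima} recovers the product.
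In Appendix~\ref{app:1}, the product appears directly.
We stress that the LMI theory of~\cite{barabanov,shima} covers general matrices $\bm{F}$, which we do not treat.
\end{remark}

\subsection{Non-exploding gradients}
The gradients computed in backpropagation are governed by the backward sensitivity matrix (BSM) $\partial\bm{\xi}(T)/\partial\bm{\xi}(T-t)$, which is the Jacobian of the flow of~\eqref{eq:node} from time $T-t$ to time $T$.
Since~\eqref{eq:main} has constant one for every starting time, \cite[Theorem~2]{zakwan} needs no separate Lyapunov analysis (see Appendix~\ref{app:2}).

\begin{theorem}
\label{thm:2}
Under the hypotheses of Theorem~\ref{thm:1}, let $\bm{F}\neq\bm{0}$ and $t\in[0,T]$.
Wherever the BSM exists, it satisfies
\begin{align*}
\left\|\frac{\partial\bm{\xi}(T)}{\partial\bm{\xi}(T-t)}\right\|\leq e^{-\eta t}\leq e^{-\rho t/2}\;.
\end{align*}
\end{theorem}

\section{EXAMPLES}
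\label{sec:examples}
We now justify the last claims of Remark~\ref{rem:rate}.
First, we give a CH-NODE whose trajectories converge more slowly than $e^{-\epsilon t}$.
Second, we construct weights for which~\eqref{eq:main} is an equality.
Neither example is used in the proofs of Theorems~\ref{thm:1} and~\ref{thm:2}.

\subsection{The rate $\epsilon$ need not be uniform in the depth}
Take $n=2$, $\bm{K}=\bm{L}=\bm{0}$, and
\begin{align*}
\bm{J}=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad\gamma=1\;,\quad\kappa=\frac{1}{10}\;,\quad\epsilon=\frac12\;.
\end{align*}
Then $\alpha=0$ and~\eqref{eq:gamma} holds with equality.
The NODE is $\dot{\bm{\xi}}=(\bm{J}-\bm{I})\bm{\xi}/10$, whose flow is a rotation multiplied by $e^{-t/10}$.
Hence, Definition~\ref{def:contractive} with $r=\epsilon$ requires $C\geq e^{2T/5}=C_\epsilon$.

\subsection{Rotating weights attain the bound}
It is shown in~\cite[Proposition~8]{shima} that no constant quadratic metric certifies a rate above $\eta$ for all Hamiltonians with curvature in $[c_1,c_2]$.
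Here we realize this rate by a trajectory of~\eqref{eq:node}, using rotating coefficients in the manner of the classical example of Markus and Yamabe~\cite{markus}.

Fix $n\geq2$, $\bm{J}$, $\gamma$, and $0<c_1\leq c_2$, and put $\omega=\|\bm{J}\|$.
There are orthonormal vectors $\bm{u},\bm{v}$ with $\bm{J}\bm{u}=\omega\bm{v}$ and $\bm{J}\bm{v}=-\omega\bm{u}$.
Indeed, if $\omega>0$, take a unit eigenvector $\bm{u}$ of $\bm{J}^\top\bm{J}=-\bm{J}^2$ for the eigenvalue $\omega^2$ and set $\bm{v}=\bm{J}\bm{u}/\omega$. If $\omega=0$, any orthonormal pair will do.
Identify $x\bm{u}+y\bm{v}$ with $z=x+\mathrm{i}y$.
On this plane, $\bm{F}$ is multiplication by $-\gamma+\mathrm{i}\omega=\|\bm{F}\|e^{\mathrm{i}\varphi}$ for some real $\varphi$.

Let $\bm{w}(t)$ be the unit vector identified with $w(t)=e^{\mathrm{i}(\beta\omega t-\varphi/2)}$, and choose $\bm{K}=\bm{0}$, $\bm{b}=\bm{0}$, $\kappa=c_1$, and
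\begin{align*}
\bm{L}(t)=\sqrt{c_2-c_1}\;\bm{w}(t)\bm{w}^\top(t)\;.
\end{align*}
Then \eqref{eq:c1} and~\eqref{eq:c2} return the prescribed $c_1$ and $c_2$, and
\begin{align*}
\bm{L}^\top\bm{L}+\kappa\bm{I}=\beta\bm{I}+\alpha\beta(2\bm{w}\bm{w}^\top-\bm{I})\;.
\end{align*}
The matrix $2\bm{w}\bm{w}^\top-\bm{I}$ acts on the plane as the reflection $z\mapsto w^2\bar{z}$.
The plane is therefore invariant, and on it~\eqref{eq:node} reads
\begin{align*}
\dot z=\beta(-\gamma+\mathrm{i}\omega)z+\alpha\beta\|\bm{F}\|e^{2\mathrm{i}\beta\omega t}\bar z\;.
\end{align*}
The function $z(t)=e^{(-\eta+\mathrm{i}\beta\omega)t}$ solves this equation, because $e^{2\mathrm{i}\beta\omega t}\bar z(t)=z(t)$.
Its distance from the zero solution is exactly $e^{-\eta t}$, so~\eqref{eq:main} is an equality.
Consequently, the rate $\epsilon$ requires $C\geq\max_{t\in[0,T]}e^{(\epsilon-\eta)t}=C_\epsilon$, which is bounded in $T$ only if $\epsilon\leq\eta$.

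\section{CONCLUSIONS}
We derived the contractivity of CH-NODEs, together with their gradient bound, from a single estimate on the distance between two trajectories.
The estimate allows non-smooth activations and discontinuous weights, and it is attained within the class.
It depends on the weights only through $c_1$ and $c_2$.
Since the extremal weights of Section~\ref{sec:examples} rotate, a natural next question is how much less damping suffices when the weights vary slowly.

\section{APPENDIX}
\subsection{Proof of Theorem~\ref{thm:1}}
\label{app:1}
Let $\bm{\delta}=\tilde{\bm{\xi}}-\bm{\xi}$, and fix a time at which both solutions satisfy~\eqref{eq:node}.
Applying~\eqref{eq:slope} to each entry, we have
$\sigma(\bm{K}\tilde{\bm{\xi}}+\bm{b})-\sigma(\bm{K}\bm{\xi}+\bm{b})=\bm{D}\bm{K}\bm{\delta}$
for a diagonal matrix $\bm{D}$ with entries in $[0,S]$.
Therefore,
\begin{align*}
\dot{\bm{\delta}}=\bm{F}\bm{M}\bm{\delta}\;,\qquad\bm{M}=\bm{K}^\top\bm{D}\bm{K}+\bm{L}^\top\bm{L}+\kappa\bm{I}\;.
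\end{align*}
Since $\bm{0}\preceq\bm{K}^\top\bm{D}\bm{K}\preceq S\bm{K}^\top\bm{K}$, the symmetric matrix $\bm{M}$ has its eigenvalues in $[c_1,c_2]=[\beta-\alpha\beta,\beta+\alpha\beta]$, that is, $\|\bm{M}-\beta\bm{I}\|\leq\alpha\beta$.
Using $\bm{\delta}^\top\bm{J}\bm{\delta}=0$ and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\frac12\frac{d}{dt}\|\bm{\delta}\|^2
&=\beta\,\bm{\delta}^\top\bm{F}\bm{\delta}+\bm{\delta}^\top\bm{F}(\bm{M}-\beta\bm{I})\bm{\delta}\\
&\leq-\beta\gamma\|\bm{\delta}\|^2+\alpha\beta\|\bm{F}\|\,\|\bm{\delta}\|^2=-\eta\|\bm{\delta}\|^2\;.
\end{align*}
This holds for almost every $t$, so the absolutely continuous function $e^{2\eta t}\|\bm{\delta}(t)\|^2$ is non-increasing, which is i).

Next, $\bm{F}\bm{F}^\top=\gamma^2\bm{I}+\bm{J}\bm{J}^\top$ gives $\|\bm{F}\|^2=\gamma^2+\bar{\lambda}(\bm{J}\bm{J}^\top)$.
Squaring~\eqref{eq:gamma} and clearing the denominator thus yields $\gamma^2\geq(\alpha^2+\epsilon)\|\bm{F}\|^2$.
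If $\bm{F}\neq\bm{0}$, it follows that $\gamma>\alpha\|\bm{F}\|$ and
\begin{align*}
\eta=\beta\,\frac{\gamma^2-\alpha^2\|\bm{F}\|^2}{\gamma+\alpha\|\bm{F}\|}\geq\frac{\beta\epsilon\|\bm{F}\|^2}{2\gamma}=\frac{\rho}{2}>0\;,
\end{align*}
which is ii).
Finally, iii) follows from i) with $s=0$, since $e^{-\eta t}\leq C_\epsilon e^{-\epsilon t}$ on $[0,T]$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:2}}
\label{app:2}
By~\eqref{eq:main} on the interval $[T-t,T]$, the map $\bm{\xi}(T-t)\mapsto\bm{\xi}(T)$ is Lipschitz with constant $e^{-\eta t}$.
Its difference quotients along unit vectors therefore have norm at most $e^{-\eta t}$, and so does its Jacobian.
The second inequality follows from~\eqref{eq:rho}.
\hfill$\blacksquare$

\end{document}
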